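\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\prob}[1]{\Pr\left[#1\right]}

\title{Submodularity of Categorical Feature Compression\\ via Threshold Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A categorical feature with a large vocabulary can be compressed by sorting
its values by the conditional probability of a binary label and cutting the
sorted list into blocks. The main theorem of \citet{bateni2019} states that
the mutual information between the block and the label is a submodular
function of the set of cuts. We give a short, self-contained proof. We view
each cut as a classifier and show that the conditional entropy of the label
is the integral, over error prices, of the cost of the cheapest available
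cut. Submodularity follows because a new option saves less when more options
are already available. The proof uses no convexity inequality and no exchange
argument, and its only calculation is the integration of $1/\theta$ and
$1/(1-\theta)$. The same identity gives monotonicity and the optimality of
consecutive blocks, and so recovers the $(1-1/e-\epsilon)$-approximation in
$O(n\log n)$ time for a vocabulary of size $n$.
\end{abstract}

\section{Introduction}

Categorical features in recommendation and click prediction can take millions
of values, and a model that embeds such a feature stores a vector for each of
them. For example, \citet{bateni2019} count about 28 million categorical
values in the Criteo benchmark. Merging values makes the model smaller, and
one would like to choose the merges so that little information about the
label is lost.

For binary labels, \citet{bateni2019} solve this problem approximately in
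quasi-linear time. They sort the values by the conditional probability of the
label and describe a compression by the set $S$ of places where the list is
cut. Their main theorem is that the retained mutual information $F(S)$ is
submodular, which makes fast greedy algorithms applicable. To prove it, they
write the gain from a cut as a Jensen gap in four parameters and show, through
two convexity lemmas and two corollaries, that the gap is monotone in each
parameter. They then establish six order relations among the parameters and
change the parameters one at a time.

In this work we prove the same theorem, with no added hypothesis, by asking
what a cut is good for. A cut is a rule for guessing the label: guess $1$ on
its left and $0$ on its right. Put a price on each of the two kinds of error.
Since the list is sorted, an observer who sees only the block does best to use
a \emph{single} cut, the cheapest one available. Thus at fixed prices the
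observer's cost is a minimum over the cuts, and a minimum has diminishing
returns. For a suitable family of prices, the average of this cost is exactly
the conditional entropy of the label.

\medskip
\noindent{\bf Organization.} The rest of this section discusses earlier work
and fixes notation. Section~\ref{sec:objective} defines $F$,
Section~\ref{sec:sub} contains the entire proof of the main theorem, and
Section~\ref{sec:alg} recovers the approximation algorithm. The supplement
proves a known lemma that is needed only for the algorithm.

\subsection{Related Work}

\noindent{\bf Quantization and the Monge Inequality:}
The closest earlier results, apart from \citet{bateni2019}, come from channel
quantization and one-dimensional clustering. \citet{kurkoski2014} show that
consecutive blocks are optimal and find the best blocks by dynamic
programming. \citet{iwata2014} speed up that program using the Monge
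inequality
\[
 w(u_1,u_3)+w(u_2,u_4)\le w(u_1,u_4)+w(u_2,u_3),
 \qquad u_1<u_2<u_3<u_4,
\]
where $w(u,v)$ is the contribution of the block $\{u+1,\dots,v\}$ to the
conditional entropy. \citet[Theorem~3]{he2019} extend the inequality to all
concave costs, and \citet{tian2022} studies the consequences of such
inequalities for general interval division problems. Applying the inequality
twice, once on each side of a new cut, gives another proof that $F$ is
submodular.

The shortest proof of the Monge inequality that we have seen in the literature
is that of \citet[Lemma~4]{gronlund2017} for Bregman clustering. To reach
submodularity this way, one rewrites entropy as a clustering cost and uses two
facts about Bregman divergences: the mean is the best center, and a point
lying to one side of two centers prefers the nearer one. One then exchanges
centers between overlapping intervals, in two symmetric cases, and finally
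passes from intervals to sets of cuts. Our proof needs none of these steps. It
evaluates $F$ on one set at a time, and submodularity is read off from the
resulting formula.

\medskip
\noindent{\bf Scoring Rules and Cost Curves:}
The tools that we use are classical. The representation of a proper loss as a
mixture of cost-weighted classification errors goes back to
\citet{shuford1966} and \citet{schervish1989}; see \citet{reid2011} for the
corresponding formulas for information measures. Our prices $1/\theta$ and
$1/(1-\theta)$ are those in equation~(1) of \citet{brummer2013}. The lower
envelope of the costs of threshold classifiers, and the area under it, are
studied by \citet{drummond2006} and \citet{hernandez2011}.
Identity~\eqref{eq:entropy} below is the log-loss instance of these ideas, and
we do not claim it as new. A related view appears in information design, where
\citet{lyu2023} describe optimal cuts as conditional means under the curvature
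of the value function.

\medskip
\noindent{\bf Facility Location:}
The total saving of clients who each use the cheapest open facility is a
standard example of a submodular function \citep{nemhauser1978}. Our
contribution is the observation that the representation above puts $F$ in this
form, with cuts as facilities and prices as clients. We are not aware of an
earlier proof of the theorem along these lines. The proof invokes none of the
results cited in this subsection.

\subsection{Notation}

The feature is a random variable $X\in\{1,\dots,n\}$, each of whose values has
positive probability, and the label is $C\in\{0,1\}$. For a function $Z$ of
$X$ we write
\[
 H(C\mid Z)=-\sum_{z,c}\prob{C=c,\,Z=z}\log\prob{C=c\mid Z=z},
 \qquad I(Z;C)=H(C)-H(C\mid Z),
\]
with $0\log 0=0$. Logarithms are natural; another base only rescales these
quantities. Given $2\le m\le n$, the \emph{vocabulary compression problem} is
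to maximize $I(Z;C)$ over functions $Z$ of $X$ with at most $m$ values.
Running times count an arithmetic operation or a logarithm as one step.

\section{Algorithm and Analysis}

We first recall the set function of \citet{bateni2019}, then prove that it is
submodular, and finally turn to its optimization.

\subsection{Objective Transformation}\label{sec:objective}

Let $\tau_x=\prob{C=0\mid X=x}$, and number the values so that
$\tau_1\le\dots\le\tau_n$. Ties and the extreme values $0$ and $1$ are
allowed. Given $S\subseteq\{1,\dots,n-1\}$, list the elements of
$S\cup\{0,n\}$ as $0=s_0<s_1<\dots<s_\ell=n$. The $j$-th \emph{block} is
$\{s_{j-1}+1,\dots,s_j\}$, and $Z_S$ denotes the index of the block containing
$X$. Define
\[
 F(S)=I(Z_S;C),\qquad \Delta_sF(S)=F(S\cup\{s\})-F(S).
\]
By the following lemma, vocabulary compression amounts to maximizing $F(S)$
subject to $|S|\le m-1$. The lemma plays no part in the proof of
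submodularity, and we prove it in the supplement.

\begin{lemma}[\citealp{kurkoski2014}]\label{lem:blocks}
For every function $Z$ of $X$ with at most $m$ values, there is a set
$S\subseteq\{1,\dots,n-1\}$ with $|S|\le m-1$ and $F(S)\ge I(Z;C)$.
\end{lemma}

\subsection{Submodularity of \texorpdfstring{$F(S)$}{F(S)}}\label{sec:sub}

For $\theta\in(0,1)$ and $u\in\{0,\dots,n\}$, define
\[
 r_\theta(u)=\frac{\prob{C=0,\,X\le u}}{\theta}
            +\frac{\prob{C=1,\,X>u}}{1-\theta},
 \qquad
 R_\theta(S)=\min_{u\in S\cup\{0,n\}}r_\theta(u).
\]
Here $r_\theta(u)$ is the expected cost of guessing $C=1$ exactly when
$X\le u$, if the two kinds of error cost $1/\theta$ and $1/(1-\theta)$. It
does not depend on $S$.

\begin{theorem}[Submodularity; \citealp{bateni2019}]\label{thm:main}
If $S_1\subseteq S_2\subseteq\{1,\dots,n-1\}$ and
$s\in\{1,\dots,n-1\}\setminus S_2$, then
\[
 \Delta_sF(S_1)\ \ge\ \Delta_sF(S_2)\ \ge\ 0.
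\]
\end{theorem}

\begin{proof}
Fix any $S$, and let $a_j=\prob{C=0,\,Z_S=j}$, $b_j=\prob{C=1,\,Z_S=j}$ and
$t_j=a_j/(a_j+b_j)$. Each $t_j$ is a weighted average of the $\tau_x$ in block
$j$, so $t_1\le\dots\le t_\ell$.

Block $j$ contributes $a_j/\theta$ to $r_\theta(s_i)$ if $j\le i$, and
$b_j/(1-\theta)$ if $j>i$. The first amount is at most the second exactly when
$t_j\le\theta$, and the blocks with this property form a prefix, possibly
empty. Cutting at the end of that prefix gives every block the smaller of its
two amounts, so
\begin{equation}\label{eq:min}
 R_\theta(S)=\sum_{j}\min\Big\{\frac{a_j}{\theta},\frac{b_j}{1-\theta}\Big\}.
\end{equation}
Integrating, we obtain
\begin{equation}\label{eq:entropy}
\begin{aligned}
 \int_0^1R_\theta(S)\,d\theta
 &=\sum_j\Big(\int_0^{t_j}\frac{b_j}{1-\theta}\,d\theta
              +\int_{t_j}^1\frac{a_j}{\theta}\,d\theta\Big)\\
 &=-\sum_j\big(b_j\log(1-t_j)+a_j\log t_j\big)=H(C\mid Z_S).
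\end{aligned}
\end{equation}
(A block with $a_j=0$ or $b_j=0$ contributes zero throughout.)

Since $F(S)=H(C)-H(C\mid Z_S)$ and
$R_\theta(S\cup\{s\})=\min\{R_\theta(S),r_\theta(s)\}$, it follows that
\[
 \Delta_sF(S)=\int_0^1\max\big\{R_\theta(S)-r_\theta(s),\,0\big\}\,d\theta.
\]
The integrand is non-negative. It can only decrease when $S$ grows, because
$R_\theta(S)$ is then a minimum over a larger set.
\end{proof}

Identity~\eqref{eq:entropy} also gives a picture of $F$. Attach to each cut
$s$ the plane region
\[
 U_s=\{(\theta,y):0<\theta<1,\ r_\theta(s)<y\le R_\theta(\emptyset)\}.
\]
Then $F(S)=\int_0^1\big(R_\theta(\emptyset)-R_\theta(S)\big)\,d\theta$ is the
area of $\bigcup_{s\in S}U_s$. In other words, $F$ is a coverage function.

\subsection{Submodular Optimization Algorithms}\label{sec:alg}

The algorithms in this subsection are those of \citet{bateni2019}. We include
them to show that the convexity lemmas of that paper are not needed here
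either.

\medskip
\noindent{\bf Single Machine Algorithm:}
We use one general result on submodular maximization
\citep[Theorem~1]{mirzasoleiman2015}. Given a non-negative monotone submodular
function on $N$ elements and a budget $1\le k\le N$, the stochastic greedy
algorithm returns a set of size at most $k$ whose expected value is at least
$1-1/e-\epsilon$ times the maximum over such sets. It starts from the empty
set and, in each of $k$ steps, adds the element of largest marginal gain among
a random sample of the remaining elements. The samples have total size
$O(N\log(1/\epsilon))$.

\begin{theorem}[\citealp{bateni2019}]
For every fixed $\epsilon\in(0,1/2)$, vocabulary compression admits a
randomized $O(n\log n)$-time algorithm whose expected mutual information is at
least $1-1/e-\epsilon$ times the optimum.
\end{theorem}

\begin{proof}
We have $F(\emptyset)=0$, so Theorem~\ref{thm:main} shows that $F$ is
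non-negative, monotone and submodular. Run stochastic greedy with $N=n-1$ and
$k=m-1$. By Lemma~\ref{lem:blocks}, its guarantee holds against every function
of $X$ with at most $m$ values.

It remains to bound the time. For $u<v$ let
\[
 w(u,v)=-a\log\frac{a}{a+b}-b\log\frac{b}{a+b},
\]
where $a=\prob{C=0,\,u<X\le v}$ and $b=\prob{C=1,\,u<X\le v}$. After sorting
the values and computing prefix sums in $O(n\log n)$ time, we can evaluate $w$
in constant time. A cut $s\notin S$ splits just one block. Hence, if
$s'<s<s''$ are its neighbors in $S\cup\{0,n\}$, the definition of conditional
entropy gives
\begin{equation}\label{eq:local}
 \Delta_sF(S)=w(s',s'')-w(s',s)-w(s,s'').
\end{equation}
With $S\cup\{0,n\}$ stored in a balanced search tree, each of the $O(n)$
queries and insertions takes $O(\log n)$ time.
\end{proof}

\noindent{\bf Distributed Algorithm:}
The distributed algorithm in Section~2.3 of \citet{bateni2019} relies on the
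same facts about $F$, namely Lemma~\ref{lem:blocks}, Theorem~\ref{thm:main}
and the local formula~\eqref{eq:local}. Its analysis is unchanged, and we do
not repeat it.

\section{Conclusion}

The information retained by a set of cuts is submodular because the
conditional entropy of the label is an integral of minima over those cuts. The
sorted order is used once, to obtain~\eqref{eq:min}, and the logarithm enters
only through the integration in~\eqref{eq:entropy}. Other non-negative weights
on $\theta$ give the same conclusion for other objectives. For instance,
integrating~\eqref{eq:min} against $2\theta(1-\theta)\,d\theta$ gives
$\sum_j(a_j+b_j)t_j(1-t_j)$, so the reduction in Gini impurity is submodular
as well.

\appendix
\section{Supplement}

\subsection{Proof of the technical lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Number the values taken by $Z$ as $1,\dots,\ell$, where $\ell\le m$, so that
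$t_j=\prob{C=0\mid Z=j}$ is non-decreasing in $j$. Put $t_0=0$ and
$t_{\ell+1}=1$, and for $0\le j\le\ell$ let
\[
 \alpha_j=\int_{t_j}^{t_{j+1}}\frac{d\theta}{\theta},\qquad
 \beta_j=\int_{t_j}^{t_{j+1}}\frac{d\theta}{1-\theta}.
\]
These numbers lie in $[0,\infty]$, and we use the convention
$0\cdot\infty=0$. Substituting $-\log t_i=\sum_{j\ge i}\alpha_j$ and
$-\log(1-t_i)=\sum_{j<i}\beta_j$ into the definition of conditional entropy
gives
\[
 H(C\mid Z)=\sum_{j=0}^{\ell}T_j,\qquad
 T_j=\alpha_j\prob{C=0,\,Z\le j}+\beta_j\prob{C=1,\,Z>j}.
\]
Each value $x$ of $X$ contributes either $\alpha_j\tau_x\prob{X=x}$ or
$\beta_j(1-\tau_x)\prob{X=x}$ to $T_j$. Since $\tau_x$ is non-decreasing, the
values for which the first amount is at most the second form a prefix
$\{1,\dots,u_j\}$, possibly empty. Giving each value its smaller amount shows
that
\[
 T_j\ \ge\ \alpha_j\prob{C=0,\,X\le u_j}+\beta_j\prob{C=1,\,X>u_j}
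 =\int_{t_j}^{t_{j+1}}r_\theta(u_j)\,d\theta.
\]
For $j=0$ and $j=\ell$ we instead take $u_0=0$ and $u_\ell=n$, for which this
bound holds with equality.

Let $S=\{u_1,\dots,u_{\ell-1}\}\setminus\{0,n\}$. Then $|S|\le m-1$, and
$r_\theta(u_j)\ge R_\theta(S)$ for all $j$ and $\theta$. Summing over $j$ and
applying~\eqref{eq:entropy}, we get
\[
 H(C\mid Z)\ \ge\ \int_0^1R_\theta(S)\,d\theta=H(C\mid Z_S),
\]
that is, $F(S)\ge I(Z;C)$.
\end{proof}

\end{document}
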